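\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{One Budget Suffices: A Short Proof of the Total-Delay Bound in\\
Capacity-Constrained Delayed Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
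\maketitle

\begin{abstract}
What does it take to bound regret by total delay when at most $C$ pending
bandit observations can be kept?  Xiang, Yang, and Shen obtained such a bound
for one-point convex optimization with $C\ge\ln T+1$, using a learner that is
told neither the total delay $\dtot$ nor the peak backlog $\smax$.  Their
delay term is $\sqrt{E_C\dtot}$, where $E_C$ is a logarithmic restart factor.

We give a short, elementary proof of this guarantee, and it also removes
$E_C$.  Under the same assumptions, the expected regret of our learner is at
most
\[
 40\,GD\left[\sqrt{\dtot}
 +T^{3/4}\left(1+\frac{\smax}{C}\right)^{1/4}\sqrt{\nu k}+1\right].
\]
One number, a regret budget, fixes the step size, the smoothing radius, and
the admission probability.  A run with budget $b$ costs at most $6GDb$, and
doubling the budget finishes the proof.  The only result imported from online
learning is the classical one-point gradient identity.
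\end{abstract}

\section{Introduction}

In the hard-capacity model of Ryabchenko, Attias, and Roy~\cite{rar-oco}, a
delayed loss value reaches the learner only if its round has held one of $C$
tracking slots for the whole delay.  Their one-point regret bound has the
delay term $\sqrt{T\smax}$.  The main theorem of Xiang, Yang, and
Shen~\cite[Theorem~6]{xys} replaces it by a total-delay term: if
$C\ge\ln T+1$, a learner that is given neither $\dtot$ nor $\smax$ achieves
\begin{equation}\label{eq:xys}
 \E R_T(x^*)=O\!\left(GD\left[\sqrt{E_C\dtot}
 +T^{3/4}\left(1+\frac{\smax}{C}\right)^{1/4}\sqrt{\nu k}+1\right]\right),
\end{equation}
where $E_C=1+\lceil\log_2(1+16(\smax+1)/C)\rceil$.  The other symbols are
defined in Section~\ref{sec:model}.

The step size in~\cite{xys} adapts to the occupancy of the tracking set, so it
is correlated with the importance weights.  The proof handles this with a
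separate scheduler filtration and conditional energy envelopes, built on an
imported regret inequality for arbitrary weights and delays.  Two further
lemmas account for restarts.

We avoid the correlation altogether.  The backlog is visible to the learner
and does not depend on its coins.  Hence the desired regret bound, evaluated
on the rounds so far, is a nonrandom number that the learner can compute.  We
round this number up to a power of two, call it the \emph{budget}, and derive
every parameter from it.  Between changes of budget the learner is gradient
descent with constant parameters.  We analyze it by comparison with an iterate
that receives every gradient estimate immediately.

\paragraph{Contributions.}
\begin{enumerate}
 \item \emph{A short proof.}  We prove~\eqref{eq:xys} with a simpler learner
 that has the same information and obeys the same pathwise cap.  The argument
 is one lemma and a geometric series, and it uses no lemma from
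 \cite{xys,rar-oco,rar-reduction}.  Table~\ref{tab:map} shows what it replaces.
 \item \emph{A stronger conclusion.}  The same argument gives
 $\sqrt{\dtot}$ in place of $\sqrt{E_C\dtot}$.  It also covers every $C\ge1$,
 at the price of a factor $T^{1/C}$ on $\smax/C$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Proof map.  Numbers in the middle column refer to~\cite{xys}.}
\label{tab:map}
\footnotesize
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.21\textwidth}YY@{}}
\toprule
Task & Xiang, Yang, and Shen & This paper \\
\midrule
Base regret
& Delayed weighted Follow-the-Bandit-Leader inequality, imported (Lemma~11)
& Constant-step lazy projection and one variance bound \\
\addlinespace
Unknown $\dtot$
& Random step sizes, scheduler filtration, and energy envelopes
  (Theorem~1, Lemma~3)
& The same doubling that handles $\smax$ \\
\addlinespace
Full tracking set
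& Wrapper guarantee, imported (Lemma~12)
& One union bound \\
\addlinespace
Feedback lost at restarts
& Zero padding and charged censoring (Lemmas~2 and~5)
& No separate argument \\
\addlinespace
Sum over runs
& Separate sums for delay, variance, smoothing, startup, and censoring
& One geometric series \\
\bottomrule
\end{tabularx}
\end{table}

\section{Model and notation}\label{sec:model}

We use the semi-clairvoyant model of~\cite{rar-oco,xys}.  The domain
$\cK\subset\R^k$ is closed and convex, has diameter at most $D$, and contains
the Euclidean ball of radius $r>0$ about the origin.  Convex $G$-Lipschitz
losses $f_t:\cK\to[-M,M]$ and delays $d_t\in\{0,\ldots,T-t\}$ are fixed in
advance.  The learner knows $\cK$, the positive constants $D,r,G,M$, the
horizon $T$, and the integer capacity $C\ge1$.  Put $\nu=M/(Gr)$.

In round $t$ the learner plays $x_t\in\cK$ and may permanently drop, or
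\emph{preempt}, any indices from its tracking set.  Let $\cS_t$ be the set that
remains.  The learner may then add $t$, provided $|\cS_t|<C$.  At the end of
the round, each index $s$ with $s+d_s=t$ expires.  If $s$ is tracked, the
learner receives $(s,f_s(x_s))$ and the slot is freed.  Otherwise it receives
$(s,\perp)$.

The pending set, backlog, total delay, and peak backlog are
\[
 \cB_t=\{s<t:s+d_s\ge t\},\qquad \sigma_t=|\cB_t|,\qquad
 \dtot=\sum_{t=1}^Td_t=\sum_{t=1}^T\sigma_t,\qquad \smax=\max_t\sigma_t.
\]
Since every expiry produces a message, the learner knows $\sigma_t$ at the
start of round $t$.  The regret against $u\in\cK$ is
$R_T(u)=\sum_t(f_t(x_t)-f_t(u))$, and $x^*$ minimizes $\sum_tf_t$ over $\cK$.
Expectations are over the learner's randomness.  We write $\Pi_Y$ for
Euclidean projection onto a closed convex set $Y$.

\section{Fixed-budget runs}\label{sec:run}

The budget needed at round $t$ is
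\begin{equation}\label{eq:need}
 \Lambda_t=\max\left\{1,\ \Bigl(\sum_{s\le t}\sigma_s\Bigr)^{1/2},\
 T^{3/4}\left(1+\frac{eT^{1/C}\sigma_t}{C}\right)^{1/4}\sqrt{\nu k}\right\}.
\end{equation}
This number is nonrandom and is known before $x_t$ is chosen.

A \emph{run with budget $b$} starts from an empty tracking set and the vector
$\theta=0$.  If $b\ge T$, it plays the origin and tracks nothing.  Otherwise
it sets
\begin{equation}\label{eq:params}
 \delta=\frac{rb}{T},\qquad \eta=\frac{D}{Gb},\qquad
 p=\frac{(\nu k)^2T^3}{b^4},\qquad Y=\Bigl(1-\frac bT\Bigr)\cK,
\end{equation}
and does the following in each round $t$, with all draws independent.
\begin{enumerate}
 \item Draw a uniform unit vector $U_t$ and play $x_t=y_t+\delta U_t$, where
 $y_t=\Pi_Y(\theta)$.
 \item Draw $I_t\sim\mathrm{Ber}(p)$, and track $t$ if $I_t=1$ and
 $|\cS_t|<C$.
 \item For each value $f_s(x_s)$ received, subtract
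 $\eta\frac{k}{p\delta}f_s(x_s)U_s$ from $\theta$.
\end{enumerate}
A run never preempts, and it need not know when it will be stopped.

\begin{lemma}[Fixed-budget regret]\label{lem:run}
Let $J\subseteq\{1,\ldots,T\}$ be a nonempty, nonrandom interval, and let $b$
be a nonrandom number with $b\ge\Lambda_t$ for all $t\in J$.  The run with
budget $b$ on $J$ is well defined, plays in $\cK$, and satisfies, for every
$u\in\cK$,
\[
 \E\sum_{t\in J}\bigl(f_t(x_t)-f_t(u)\bigr)\le6GDb.
\]
\end{lemma}

\paragraph{Proof idea.}
The choice~\eqref{eq:params} gives each importance-weighted gradient estimate
a second moment of at most $G^2b^2/T$.  Admissions are dependent, but the
centered estimates are martingale differences and hence orthogonal.  The
pending estimates therefore sum to a vector of expected norm at most
$G\sigma_t+Gb\sqrt{\sigma_t/T}$.  This controls the distance from $y_t$ to an
undelayed iterate.  That iterate appears only in the analysis, so it may use
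values that the run never receives.  Appendix~\ref{app:run} has the full
proof.

\section{Untuned budget-doubling algorithm}

Algorithm~\ref{alg:main} starts a new run whenever the current budget becomes
too small.

\begin{algorithm}[ht]
\caption{Budget doubling}
\label{alg:main}
\begin{algorithmic}[1]
\State $b\gets0$.
\For{$t=1,\ldots,T$}
  \If{$b<\Lambda_t$}
    \State $b\gets2^{\lceil\log_2\Lambda_t\rceil}$; empty the tracking set;
    start a new run with budget $b$.
  \EndIf
  \State Play round $t$ with the current run.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Total-delay regret under hard capacity]\label{thm:main}
Algorithm~\ref{alg:main} uses no advance information about the delays and
never tracks more than $C$ indices.  For every $C\ge1$ and $u\in\cK$,
\begin{equation}\label{eq:all}
 \E R_T(u)\le24\,GD\max\left\{1,\ \sqrt{\dtot},\
 T^{3/4}\left(1+\frac{eT^{1/C}\smax}{C}\right)^{1/4}\sqrt{\nu k}\right\}.
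\end{equation}
In particular, if $C\ge\ln T$, then
\begin{equation}\label{eq:main}
 \E R_T(x^*)\le40\,GD\left[\sqrt{\dtot}
 +T^{3/4}\left(1+\frac{\smax}{C}\right)^{1/4}\sqrt{\nu k}+1\right].
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, sums Lemma~\ref{lem:run} over the runs.
Since $E_C\ge1$, the bound~\eqref{eq:main} implies~\eqref{eq:xys}.  It also
gives the rate of \cite[Corollary~4]{xys} without the public estimate of
$\smax$ assumed there.

\begin{remark}[Why the restart factor disappears]
The learner of~\cite{xys} restarts when the backlog doubles.  Its epochs can
carry comparable shares of $\dtot$, and adding the square roots of these
shares costs $\sqrt{E_C}$.  Here a restart at least doubles the regret bound
of a run, so the last run dominates the sum.  For example, take
$d_t=\min\{\lfloor T^{0.9}\rfloor,T-t\}$, $C=\lceil T^{0.8}\rceil$, and
constant $\nu k$.  Then~\eqref{eq:main} is smaller than~\eqref{eq:xys} by a
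factor of order $\sqrt{\log T}$.
\end{remark}

\section{Relation to prior work and scope}

The individual tools in the proof are known.  What is new here is the single
budget that ties all three parameters to both unknown delay statistics, and
the direct analysis that it permits.

\paragraph{Online and bandit convex optimization.}
The update is Zinkevich's lazy projection~\cite{zinkevich}, the Euclidean case
of dual averaging~\cite{nesterov}.  The one-point estimator and the shrunken
domain are due to Flaxman, Kalai, and McMahan~\cite{fkm}.  The doubling trick
is classical; see~\cite{cbl}.

\paragraph{Delayed feedback.}
Joulani, Gy\"orgy, and Szepesv\'ari~\cite{joulani} split delayed regret into
undelayed regret and a drift term.  Hsieh et al.~\cite{hsieh} analyze delayed
dual averaging through virtual iterates, as we do.  Cancellation in a sum of
one-point estimates is used for blocks of rounds by Garber and
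Kretzu~\cite{garber} and, under delays, by Wan et al.~\cite{wan}.  Our drift
estimate follows the idea by which Ryabchenko, Attias, and
Roy~\cite{rar-reduction} reach $\sqrt{\dtot}$ with unlimited capacity; a
weighted form appears in~\cite{rar-oco}.  Bistritz et al.~\cite{bistritz}
double on the cumulative number of missing samples, which corresponds to the
middle entry of~\eqref{eq:need}.

\paragraph{Hard capacity.}
The capacity constraint originates in~\cite{rar-finite} and was carried to
convex domains in~\cite{rar-oco}.  Bernoulli admission, importance weighting,
and the separate charge for rounds with a full tracking set come from these
papers.  The closest work is~\cite{xys}, to which the
guarantee~\eqref{eq:xys} is due.  We take from it the idea of emptying the
tracking set at times fixed by the expiry messages.  That paper also notes
that unconditional moments are enough when step sizes are deterministic.  Its
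counterexample concerns step sizes that depend on the learner's coins, which
ours do not.

\paragraph{Scope.}
We prove the total-delay guarantee of~\cite{xys} with a different learner; we
do not reanalyze its adaptive-rate learner.  Its conditional-energy theorem is
bypassed, and its strongly convex results and lower bounds are not treated.
As there, the adversary is oblivious, the horizon is known, and regret is
bounded in expectation.  We make no optimality claim for the $T^{3/4}$ term or
for the factor $T^{1/C}$.

\appendix

\section{Two classical facts}

Neither fact involves delays or capacity.  The first is a form of the
divergence theorem.

\begin{lemma}[One-point identity~\cite{fkm}]\label{lem:fkm}
Let $f:\R^k\to\R$ be Lipschitz and let $\delta>0$.  Let $V$ and $U$ be uniform
on the unit ball and the unit sphere, respectively.  Then
$F(y)=\E f(y+\delta V)$ is differentiable, and
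$\nabla F(y)=\frac k\delta\E[f(y+\delta U)U]$.
\end{lemma}

To apply it, extend $f_t$ to $\R^k$ by
$x\mapsto\min_{x'\in\cK}\{f_t(x')+G\|x-x'\|\}$.  The extension is convex and
$G$-Lipschitz.

\begin{lemma}[Lazy projection~\cite{zinkevich,nesterov}]\label{lem:lazy}
Let $Y\subseteq\R^k$ be closed and convex, $v\in Y$, and $\eta>0$.  For any
vectors $g_1,\ldots,g_n$, the points $z_t=\Pi_Y(-\eta\sum_{s<t}g_s)$ satisfy
\[
 \sum_{t=1}^n\ip{g_t}{z_t-v}\le\frac{\|v\|^2}{2\eta}
 +\frac\eta2\sum_{t=1}^n\|g_t\|^2.
\]
\end{lemma}

\begin{proof}
Let $\Phi(\theta)=\|\theta-v\|^2-\operatorname{dist}(\theta,Y)^2\ge0$.  The
squared distance to $Y$ is convex with gradient $2(\theta-\Pi_Y\theta)$, so
\[
 \Phi(\theta-\eta g)\le\Phi(\theta)-2\eta\ip{g}{\Pi_Y\theta-v}+\eta^2\|g\|^2.
\]
Take $\theta=-\eta\sum_{s<t}g_s$ and $g=g_t$, sum over $t$, and use
$\Phi(0)\le\|v\|^2$.
\end{proof}

\section{Proof of the fixed-budget lemma}\label{app:run}

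Each round costs at most $GD$, which settles the case $b\ge T$.  Assume $b<T$.
By~\eqref{eq:need} and~\eqref{eq:params}, the hypothesis on $b$ gives
\begin{equation}\label{eq:budget}
 b\ge1,\qquad \sum_{t\in J}\sigma_t\le b^2,\qquad
 p\left(1+\frac{eT^{1/C}\sigma_t}{C}\right)\le1\quad(t\in J).
\end{equation}
In particular $p\le1$.  Also $x_t\in(1-b/T)\cK+(b/T)\cK=\cK$, because
$\delta U_t=(b/T)rU_t$.

\paragraph{The estimates.}
For $t\in J$, put $P_t=\cB_t\cap J$ and
\[
 Q_t=\mathbf1\{|\cS_t|<C\},\qquad
 g_t=Q_tI_t\,\frac{k}{p\delta}f_t(x_t)U_t,\qquad
 z_t=\Pi_Y\Bigl(-\eta\sum_{s\in J,\,s<t}g_s\Bigr).
\]
The vector $g_t$ is defined whether or not round $t$ expires within $J$.  The
run starts with no tracked index and never preempts.  Hence $y_t$ is given by
the same formula as $z_t$, with the terms $s\in P_t$ omitted.

Let $F_t(y)=\E_Vf_t(y+\delta V)$, which is convex and $G$-Lipschitz.  The draws
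made before round $t$ determine $y_t$, $z_t$, and $Q_t$.  Let $m_t$ be the
conditional mean of $g_t$ given those draws.  By Lemma~\ref{lem:fkm}
and~\eqref{eq:params},
\begin{equation}\label{eq:moments}
 m_t=Q_t\nabla F_t(y_t),\qquad \|m_t\|\le G,\qquad
 \E\|g_t\|^2\le\frac{k^2M^2}{p\delta^2}=\frac{G^2b^2}{T}.
\end{equation}

\paragraph{One round.}
Let $v=(1-b/T)u\in Y$.  Both $x_t-(y_t+\delta V)=(b/T)(rU_t-rV)$ and
$(v+\delta V)-u=(b/T)(rV-u)$ have norm at most $Db/T$.  Therefore
\begin{align}
 f_t(x_t)-f_t(u)
 &\le\frac{2GDb}{T}+F_t(y_t)-F_t(v)\notag\\
 &\le\frac{2GDb}{T}+GD(1-Q_t)+\ip{m_t}{y_t-v}\notag\\
 &\le\frac{2GDb}{T}+GD(1-Q_t)+\ip{m_t}{z_t-v}+G\|y_t-z_t\|.\label{eq:round}
\end{align}
The middle line uses convexity if $Q_t=1$ and the Lipschitz bound if $Q_t=0$.
We take expectations in~\eqref{eq:round} and sum over $t\in J$.  The first
term contributes at most $2GDb$.

\paragraph{Full tracking set.}
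If $Q_t=0$, then at least $C$ of the independent coins $(I_s)_{s\in P_t}$ equal
one.  Since $|P_t|\le\sigma_t$, a union bound and~\eqref{eq:budget} give
\[
 \Pr(Q_t=0)\le\binom{\sigma_t}{C}p^C
 \le\left(\frac{ep\sigma_t}{C}\right)^C\le\frac1T.
\]
So the second term contributes at most $GD\le GDb$.

\paragraph{Undelayed regret.}
Since $z_t$ is determined before round $t$, we may replace $m_t$ by $g_t$ in
expectation.  Lemma~\ref{lem:lazy}, $\|v\|\le D$, and~\eqref{eq:moments} then
bound the third term:
\[
 \E\sum_{t\in J}\ip{m_t}{z_t-v}=\E\sum_{t\in J}\ip{g_t}{z_t-v}
 \le\frac{D^2}{2\eta}+\frac\eta2G^2b^2=GDb.
\]

\paragraph{Drift.}
Projection is nonexpansive, so
$\|y_t-z_t\|\le\eta\|\sum_{s\in P_t}g_s\|$.  The set $P_t$ is nonrandom.  The
vectors $g_s-m_s$ are martingale differences, so they are orthogonal in $L^2$,
and $\E\|g_s-m_s\|^2\le\E\|g_s\|^2$.  Thus, by~\eqref{eq:moments},
\[
 \E\Bigl\|\sum_{s\in P_t}g_s\Bigr\|
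 \le G\sigma_t+\Bigl(\sum_{s\in P_t}\E\|g_s-m_s\|^2\Bigr)^{1/2}
 \le G\sigma_t+Gb\sqrt{\sigma_t/T}.
\]
By~\eqref{eq:budget} and Cauchy--Schwarz, $\sum_{t\in J}\sigma_t\le b^2$ and
$\sum_{t\in J}\sqrt{\sigma_t/T}\le b$.  So the fourth term contributes at most
$G\eta\cdot2Gb^2=2GDb$.

The four contributions add up to $6GDb$, which proves Lemma~\ref{lem:run}.
\qed

\section{Proof of the total-delay theorem}\label{app:main}

An index is admitted only when a slot is free, so the cap holds on every
sample path.  The sequence $(\Lambda_t)$ depends only on the delays.  Hence
the intervals and budgets of the runs are nonrandom, and
Lemma~\ref{lem:run} applies to each run.  The budgets are distinct powers of
two, each smaller than $2\max_t\Lambda_t$.  Therefore
\[
 \E R_T(u)\le6GD\sum_{\text{runs}}b\le24\,GD\max_t\Lambda_t,
\]
which is~\eqref{eq:all}.  If $C\ge\ln T$, then $eT^{1/C}\le e^2$,
and~\eqref{eq:main} follows from $24\sqrt e<40$.
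\qed

\end{document}
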